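# A Sharp Limit for Squared-Distance Confidence Regions in Independent Component Analysis with Three or More Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Component Analysis (ICA) recovers independent non-Gaussian sources $\mathbf X\in\mathbb R^d$ from $n$ observations of $\mathbf Y=\mathbf A\mathbf X$. Basu (2025) builds confidence regions for the unmixing matrix from a weighted squared distance between the joint and product empirical distribution functions. He leaves open the choice of weights, the use of smooth replacement functions, and higher dimensions.

We determine how much these changes can achieve for fixed $d\ge3$. The sources are standardized, have densities below a fixed exponential envelope, and lie at Kolmogorov distance at least $\delta$ from the standard Gaussian law. The size of a region is the share of whitening matrices that it contains.

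If $\delta\ll n^{-2/(d+2)}$, every region of level $1-\alpha$ that thresholds a sum over pairs of observations has, for some sources, expected size at least $1-\alpha-o(1)$. The summand and critical value may depend arbitrarily on $n$, $\delta$ and the marginal empirical distributions. If $\delta\gg n^{-2/(d+2)}$, an explicit squared distance gives a region whose expected size tends to zero. For sums over $k$-tuples, the lower bound is $n^{-k/(d+k)}$. In contrast, a supremum over half-spaces handles the sources in our construction as soon as $\delta\gg n^{-1/2}$.

# Chapter 1. Introduction

A confidence region for an unmixing matrix can be formed by keeping every candidate under which the recovered components look independent. In this chapter we describe the statistics used for this purpose, review earlier work, and outline our results.

## 1.1 The Model and the Distance

We observe independent copies $\mathbf Y_1,\dots,\mathbf Y_n$ of $\mathbf Y=\mathbf A\mathbf X$, where $\mathbf A$ is nonsingular and $\mathbf X$ has independent coordinates. For a candidate $\mathbf B$, put $\mathbf Z_i=\mathbf B\mathbf Y_i$. Let $P_n$ be the empirical measure of the $\mathbf Z_i$, let $Q_n$ be the product of its marginals, and let $D_n$ be the difference of their distribution functions. Basu (2025) studies

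$$\rho_w=\int D_n(y)^2\,w(y)\,dy. \tag{1}$$

For $d=2$, he obtains confidence regions from a rank version of (1) and from the principal components of $D_n$. His Section 4.5 proposes replacing indicators by other functions $g_t$, which gives

$$\int\big|P_ng_t-Q_ng_t\big|^2\,w(dt). \tag{2}$$

We ask what the best choice of $g_t$ and $w$ can achieve.

## 1.2 Assumptions and Definitions

Throughout, $d\ge3$, $\alpha\in(0,1)$ and $\Lambda\ge2$ are fixed. We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, and $\gamma$ for the standard Gaussian measure on $\mathbb R^d$. Constants $C$ do not depend on $n$ or $\delta$.

**Sources.** The class $\mathcal F(\delta)$ consists of the laws $F$ with mean $0$, variance $1$, density at most $\Lambda e^{-|x|/\Lambda}$, and $\|F-\Phi\|_\infty\ge\delta$.

**Level.** A region $\mathcal R_n$ has level $1-\alpha$ if $\mathbb P(\mathbf A^{-1}\in\mathcal R_n)\ge1-\alpha$ for all continuous source laws. Exempting Gaussian sources would change nothing, since they are total variation limits of non-Gaussian ones.

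**Size.** The matrices that whiten $\mathbf Y$ are $\mathbf V\mathbf A^{-1}$, with $\mathbf V$ orthogonal. We define $\operatorname{vol}(\mathcal R_n)$ as the Haar probability of $\{\mathbf V:\mathbf V\mathbf A^{-1}\in\mathcal R_n\}$. A randomized region that ignores the data can have level $1-\alpha$ and expected volume $1-\alpha$.

**Order.** An inequality of order $k$ has the form

$$\sum_{i_1,\dots,i_k=1}^n H(\mathbf Z_{i_1},\dots,\mathbf Z_{i_k};\mathcal M)>0, \tag{3}$$

where $\mathcal M$ lists the $d$ marginal empirical distributions and $H$ is any real Borel function, which may change with $n$. A sequence of regions has *order $k$* if membership is determined by the truth values of a bounded number of such inequalities.

Since $\mathcal M$ determines $Q_n$, expanding the square shows that thresholding (2) has order 2. This remains true with ranks, with bandwidths chosen from the marginals, and with exact permutation critical values. Basu's principal component rule also has order 2.

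## 1.3 Established Results

### 1.3.1 Independence Criteria

Statistic (1) descends from Blum, Kiefer and Rosenblatt (1961). Form (2) includes the characteristic function contrast of Eriksson and Koivunen (2003) and the kernel statistic of Pfister et al. (2018). Drautzburg and Wright (2023) invert independence tests in vector autoregressions. Over smoothness classes of general alternatives, tuned quadratic statistics are minimax optimal (Kim, Balakrishnan and Wasserman, 2022; Li and Yuan, 2024).

### 1.3.2 Nearly Gaussian Sources

Sokol, Maathuis and Falkeborg (2014) contaminate Gaussian sources with a fixed law. Under a nondegeneracy condition, the empirical distribution function then distinguishes mixing matrices at contamination $n^{-\rho}$ for every $\rho<1/2$. The minimax theory of Auddy and Yuan (2023) assumes excess kurtosis bounded away from zero. Klebanov and Yanushkyavichyus (1986) and Mahvari and Kramer (2024) prove population stability theorems in the uniform metric on characteristic functions.

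### 1.3.3 Lower Bounds for Restricted Statistics

Hiding a moment-matched perturbation in a random direction is the device of Diakonikolas, Kane and Stewart (2017). Brennan et al. (2021) study statistics whose terms involve few observations, by comparing means with standard deviations. Such a comparison does not by itself bound the power of a test. Diakonikolas, Kane, Liu and Pittas (2025) do bound power, for thresholds of polynomials in the entries of high-dimensional data. Their class does not contain (3), where $H$ is arbitrary and may depend on all the marginals.

## 1.4 Our Approach

Our main result is that $\delta=n^{-2/(d+2)}$ is the exact threshold for regions of order 2 on $\mathcal F(\delta)$. Equivalently, the best squared distance needs about $\delta^{-(d/2+1)}$ observations.

| Region | Regime | Expected volume |
|---|---|---|
| Any region of order $k\ge2$ (Theorem 3.4.1) | $\delta\ll n^{-k/(d+k)}$ | at least $1-\alpha-o(1)$ for some sources |
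| The squared distance (11) (Theorem 4.2.1) | $\delta\gg n^{-2/(d+2)}$ | $o(1)$ uniformly on $\mathcal F(\delta)$ |
| Rank version of (1), fixed weight (Result 4.3.1) | $\delta\ll n^{-1/(d+1)}$ | at least $1-\alpha-o(1)$ for some sources |
| Supremum over half-spaces (Result 4.3.2) | $\delta\gg n^{-1/2}$ | $o(1)$ for the sources of Chapter 2 |

For the lower bound, we simulate a wrongly unmixed sample by exchanging coordinates between Gaussian observations. Exchanges preserve $\mathcal M$, so (3) becomes a polynomial inequality in the signs that govern them. We then show that such an inequality cannot detect the bias of these signs.

### Organization

Chapter 2 constructs the sources, Chapter 3 proves the lower bound, and Chapter 4 attains it for $k=2$. Chapter 5 discusses limitations. Appendix A states the main published inequalities that we use.

# Chapter 2. A Family of Nearly Gaussian Sources

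In this chapter we add a short oscillation of width $h$ to the Gaussian density. We then show that, after a random rotation, it is almost uncorrelated with any fixed function.

## 2.1 Construction

For $|a|\le1$, put $u_a(x)=\psi((x-a)/h)$, where $\psi=c_0\varphi^{(d)}$ and $c_0>0$ is a small constant depending on $d$. Integration by parts gives, for smooth $g$ with bounded derivatives,

$$\Big|\int g\,u_a\,dx\Big|\le c_0h^{d+1}\|g^{(d)}\|_\infty. \tag{4}$$

Fix smooth compactly supported $\chi_0,\chi_1,\chi_2$ with $\int x^r\chi_s\varphi\,dx=\mathbb 1\{r=s\}$ for $r,s\le2$. Define

$$f_a=\varphi\Big(1+u_a-\sum_{r=0}^2m_r\chi_r\Big),\qquad m_r=\int x^ru_a\varphi\,dx=O(h^{d+1}). \tag{5}$$

For small $h$, this is a smooth density between $\varphi/2$ and $3\varphi/2$, with mean 0 and variance 1. Its distribution function satisfies

$$F_a(x)-\Phi(x)=c_0h\,\varphi(x)\,\varphi^{(d-1)}\big((x-a)/h\big)+O(h^2).$$

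Hence $F_a\in\mathcal F(c_1h)$ for a constant $c_1>0$.

Let $\theta=(\mathbf V,a_1,\dots,a_d)$ have independent entries, with $\mathbf V$ Haar distributed and each $a_j$ uniform on $[-1,1]$. Given $\theta$, let $X_j$ have density $f_{a_j}$. We write $1+\mu_\theta$ for the density of $\mathbf Z=\mathbf V\mathbf X$ with respect to $\gamma$.

## 2.2 Properties

**Lemma 2.2.1.** *For small $c_0$ and $h$, the following hold.*

*(a) We have $|\mu_\theta|\le1/(12d)$ and $\int|\mu_\theta|\,d\gamma\le Ch$. Also, $\mathbb E_\theta|\mu_\theta(z)|\le Ch$ for every $z$.*

*(b) For every $g\in L^2(\gamma)$, we have $\mathbb E_\theta\big(\int g\mu_\theta\,d\gamma\big)^2\le Ch^{d+1}\int g^2\,d\gamma$.*

*(c) If $\mathbf V$ has no zero entry, each coordinate of $\mathbf Z$ is within $C_{\mathbf V}h^d$ of $N(0,1)$ in total variation.*

*Proof.* With $x=\mathbf V^\top z$, we have uniformly

$$\mu_\theta(z)=\sum_{\emptyset\ne I\subseteq\{1,\dots,d\}}\ \prod_{j\in I}u_{a_j}(x_j)+O(h^{d+1}).$$

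Part (a) follows, because $|u_a(x)|\le Cc_0$ and its integral in either $x$ or $a$ is $O(h)$.

For (b), let $G$ be $g$ times the density of $\gamma$. Then $G$ is integrable and $\int G^2dz\le\int g^2d\gamma$. Fix $I$ with $|I|=r$, and let $\mathbf V_I$ contain the corresponding columns of $\mathbf V$. The contribution of $I$ to $\int g\mu_\theta\,d\gamma$ is a function of $(a_j)_{j\in I}\in\mathbb R^r$. Its Fourier transform has modulus

$$|\widehat G(\mathbf V_It)|\prod_{j\in I}h\,|\widehat\psi(ht_j)|.$$

Since $|\widehat\psi(s)|\le C\min(1,|s|^d)$, we have $\prod_j|\widehat\psi(ht_j)|^2\le C(h|t|)^{d-r}$. By Plancherel's theorem, the mean square of the contribution is at most

$$Ch^{d+r}\int_{\mathbb R^r}\mathbb E|\widehat G(\mathbf V_It)|^2\,|t|^{d-r}dt=C'h^{d+r}\int_{\mathbb R^d}|\widehat G|^2.$$

The equality uses polar coordinates, as $\mathbf V_It$ is uniform on the sphere of radius $|t|$. Summing over $I$ proves (b).

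For (c), write each source law as $N(0,1)$ plus a signed measure of total variation $O(h)$, and expand the convolution defining $Z_l$. The term with $d$ signed factors has total variation $O(h^d)$. Every other error term contains a signed factor convolved with a nondegenerate Gaussian law. By (4), its total variation is at most $C_{\mathbf V}h^{d+1}$. ■

For $r=1$, the calculation in (b) is the one behind the Plancherel formula for ridgelets (Candès, 1999).

# Chapter 3. A Lower Bound for Statistics of Order $k$

In this chapter we reduce the problem to one about random signs and then solve that problem. We fix $k\ge2$, put $m=\lfloor n/2\rfloor$, and allow constants to depend on $k$.

## 3.1 Representation by Coordinate Exchanges

We first show that weak dependence within pairs cannot be seen when the pairing is hidden. Related second-moment calculations appear in Bai and Hsing (2005) and Han and Niles-Weed (2024).

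**Lemma 3.1.1.** *Suppose a pair has density $1+R$ with respect to $P\otimes P$, both its marginals are $P$, and $v=\int R^2\,d(P\otimes P)<1$. List the $2m$ points of $m$ independent such pairs in uniformly random order. The $\chi^2$-divergence of this list from $P^{\otimes2m}$ is at most $v/(1-v)$.*

*Proof.* The density of the list is $\sum_{j=0}^m\binom mjR_j$, where $R_j$ is the average over permutations $\pi$ of $\prod_{i\le j}R(z_{\pi(2i-1)},z_{\pi(2i)})$. The function $R$ integrates to zero in each argument. Two such products are therefore orthogonal unless they involve the same set of variables. Thus the $R_j$ are orthogonal and $\|R_j\|_2^2\le v^j/\binom{2m}{2j}$. Since $\binom mj^2\le\binom{2m}{2j}$, the divergence is at most $\sum_{j\ge1}v^j$. ■

For $l<d$, define, with conditional expectations under $\gamma$,

$$\mu_{\theta,l}=\mathbb E[\mu_\theta\mid z_l,\dots,z_d]-\mathbb E[\mu_\theta\mid z_{l+1},\dots,z_d]-\mathbb E[\mu_\theta\mid z_l].$$

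This function integrates to zero over $z_l$. It also integrates to zero over the other $d-1$ coordinates together. Moreover,

$$\bar\mu_\theta:=\sum_{l<d}\mu_{\theta,l}=\mu_\theta-\sum_{l\le d}\mathbb E[\mu_\theta\mid z_l],\qquad|\bar\mu_\theta|\le\tfrac12.$$

A *cell* is a triple $\omega=(z,z',l)$ with independent entries, where $z,z'\sim\gamma$ and $l$ is uniform on $\{1,\dots,d-1\}$. Let $(\tilde z,\tilde z')$ result from exchanging the $l$th coordinates of $z$ and $z'$. Put

$$b_\theta(\omega)=(d-1)\big[\mu_{\theta,l}(z)+\mu_{\theta,l}(z')-\mu_{\theta,l}(\tilde z)-\mu_{\theta,l}(\tilde z')\big]. \tag{6}$$

The map $\mu_\theta\mapsto b_\theta$ is a fixed combination of twelve averaging operators, and it is bounded on $L^2$. Lemma 2.2.1 therefore gives $|b_\theta|\le1$ and

$$\mathbb E_\omega b_\theta^2\le Ch,\qquad \mathbb E_\theta b_\theta(\omega)^2\le Ch,\qquad \mathbb E_\theta\big(\mathbb E_\omega\, gb_\theta\big)^2\le Ch^{d+1}\,\mathbb E_\omega g^2. \tag{7}$$

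For the last bound, apply part (b) to the image of $g$ under the adjoint map.

Now draw independent cells $\omega_1,\dots,\omega_m$, independently of $\theta$. Each cell outputs $(z,z')$ if it receives the sign $+1$, and $(\tilde z,\tilde z')$ if it receives $-1$. For odd $n$, append one independent point with law $\gamma$. The marginal empirical distributions of the output do not depend on the signs. With fair independent signs, the output has law $\gamma^{\otimes n}$.

**Lemma 3.1.2.** *Fix $\theta$ such that $\mathbf V$ has no zero entry. Give the cells conditionally independent signs with means $b_\theta(\omega_i)$, and shuffle the first $2m$ output points. The result is within $C_{\mathbf V}nh^d+C\sqrt h$ in total variation of $n$ independent copies of $\mathbf Z$.*

*Proof.* The exchange preserves $\gamma\otimes\gamma$ and reverses the sign of (6). Hence an output pair has density $1+\mathbb E_l\,b_\theta(z,z',l)$ with respect to $\gamma\otimes\gamma$. By the two vanishing integrals of $\mu_{\theta,l}$, both its marginals equal $P=(1+\bar\mu_\theta)\gamma$.

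Since $1+\bar\mu_\theta\ge1/2$, Lemma 3.1.1 applies with $v\le Ch$. By Lemma 2.2.1(c), replacing $P$ by the law of $\mathbf Z$ costs at most $C_{\mathbf V}h^d$ per observation. The appended point costs at most $Ch$. ■

## 3.2 Polynomials in Biased Signs

Let $b$ be a random vector in $[-1,1]^m$, and let $\sigma$ be an independent vector of fair signs. Given both, independently put $\sigma_i'=\operatorname{sign}(b_i)$ with probability $|b_i|$, and $\sigma_i'=\sigma_i$ otherwise. Given $b$, the $\sigma_i'$ are independent with means $b_i$. We write $b^S=\prod_{i\in S}b_i$.

**Lemma 3.2.1.** *Suppose that, for $1\le r\le k$ and all real coefficients,*

$$\mathbb E\Big(\sum_{|S|=r}c_Sb^S\Big)^2\le\eta^2\sum_{|S|=r}c_S^2. \tag{8}$$

*Let $\beta(\eta)$ be the supremum of $\mathbb P\big(\mathbb 1\{p(\sigma')>0\}\ne\mathbb 1\{p(\sigma)>0\}\big)$ over all $m$, all such $b$, and all polynomials $p$ of degree at most $k$. Then $\beta(\eta)\to0$ as $\eta\to0$.*

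The restriction step in the proof adapts the regularity argument of Diakonikolas, Servedio, Tan and Wan (2014).

*Proof.* Let $\eta\le1$. Write $p=\sum c_S\sigma^S$, normalized so that $\sum c_S^2=1$, and put $\xi=\sigma'-b$. Then

$$p(\sigma')-p(\sigma)=\sum_Sc_S(\xi^S-\sigma^S)+\sum_T\xi^T\sum_{S\supsetneq T}c_Sb^{S\setminus T}.$$

Given $b$, the pairs $(\xi_i,\sigma_i)$ are independent and centered, with $\mathbb E\xi_i^2\le1$ and $\mathbb E(\xi_i-\sigma_i)^2\le2|b_i|$. The terms of each outer sum are therefore orthogonal. Condition (8) gives $\mathbb E|b_i|\le\eta$, so telescoping bounds the mean square of the first sum by $C\eta$. It also bounds that of the second by $k2^k\eta^2$. Thus

$$\mathbb E\big(p(\sigma')-p(\sigma)\big)^2\le C\eta. \tag{9}$$

Let $J$ contain the $L$ variables of largest influence (Appendix A.1), or all variables if $m\le L$. Then $\mathbb P(\sigma'_J\ne\sigma_J)\le L\eta$. Let $q$ be the polynomial in the remaining variables obtained by fixing $\sigma_J$.

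The influences of $p$ sum to at most $k$, so those outside $J$ are at most $k/L$. The inequalities of Jensen and Bonami give

$$\mathbb E\|q\|_2^4\le9^k,\qquad\mathbb E\sum_{i\notin J}\operatorname{Inf}_i(q)^2\le9^kk^2/L.$$

Call $\sigma_J$ *good* if $\|q\|_2\ge1/2$ and all influences of $q$ are at most $L^{-1/4}$. Since $\mathbb E\|q\|_2^2=1$, the Paley–Zygmund and Markov inequalities show that this has probability at least $9^{-k}/2$ for large $L$.

The vector $\sigma_J$ is independent of $b$ and of the remaining signs, and (8) passes to subvectors. For any $\sigma_J$, the two indicators for $q$ therefore disagree with probability at most $\beta(\eta)$.

For good $\sigma_J$, note that disagreement requires $|q(\sigma)|\le|q(\sigma')-q(\sigma)|$. Apply (9) and (16) to $q/\|q\|_2$. Combining the cases, we obtain for $0<t\le1/4$

$$\beta(\eta)\le\big(1-9^{-k}/2\big)\beta(\eta)+L\eta+C\big(t^{1/k}+L^{-1/(64k)}+\eta/t^2\big).$$

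Rearrange, let $\eta\to0$, and then let $t\to0$ and $L\to\infty$. ■

## 3.3 Control of the Biases

The polynomial arising from (3) depends on the cells, so we need (8) conditionally on them. Put $N=\lceil h^{-2d}\rceil$ and draw independent copies $\theta_1,\dots,\theta_N$ of $\theta$. We take $\theta=\theta_s$ with $s$ uniform on $\{1,\dots,N\}$, which leaves its law unchanged. Given these copies and the cells, let $\eta_n$ be the smallest constant in (8) for $b=(b_{\theta_s}(\omega_i))_{i\le m}$.

**Lemma 3.3.1.** *If $nh^{1+d/k}\to0$, then $\mathbb E\eta_n^2\to0$.*

*Proof.* Let $\mathbf b_i=(b_{\theta_s}(\omega_i))_{s\le N}$ and $\boldsymbol\Gamma=\mathbb E_\omega\mathbf b_1\mathbf b_1^\top$. We write $\odot$ for the entrywise product and $\|\cdot\|$ for the operator norm.

The number $\|\boldsymbol\Gamma\|/N$ is the norm of the operator $N^{-1}\sum_sb_{\theta_s}\otimes b_{\theta_s}$ on functions of $\omega$. By (7), the mean of this operator has norm at most $Ch^{d+1}$. Its expected Hilbert–Schmidt distance from that mean is at most $Ch/\sqrt N$. The diagonal entries of $\boldsymbol\Gamma$ are at most $Ch$, so Schur's inequality gives

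$$N^{-1}\mathbb E\|\boldsymbol\Gamma^{\odot q}\|\le Ch^{d+q},\qquad1\le q\le k.$$

The best value of $\eta^2$ in degree $r$ is $N^{-1}\|\sum_{|S|=r}\mathbf b_S\mathbf b_S^\top\|$, where $\mathbf b_S=\odot_{i\in S}\mathbf b_i$. Color the cells independently and uniformly with $r$ colors, and let $\mathbf W_c$ be the sum of $\mathbf b_i\mathbf b_i^\top$ over color $c$. The preceding matrix is $r^r/r!$ times the average of $\mathbf W_1\odot\cdots\odot\mathbf W_r$ over colorings. It suffices to bound this product uniformly over fixed colorings.

Put $e(j,q)=N^{-1}\mathbb E\|\mathbf W_1\odot\cdots\odot\mathbf W_j\odot\boldsymbol\Gamma^{\odot q}\|$ for $j+q\ge1$. Condition on the $\theta_s$ and on the product $\mathbf M$ of all factors except $\mathbf W_j$. Then $\mathbf W_j\odot\mathbf M$ is a sum of at most $n$ independent positive semidefinite matrices $\operatorname{diag}(\mathbf b_i)\,\mathbf M\operatorname{diag}(\mathbf b_i)$. Each has mean $\boldsymbol\Gamma\odot\mathbf M$ and norm at most $\|\mathbf M\|$. Appendix A.2 yields, for $(j,q)\ne(1,0)$,

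$$e(j,q)\le2n\,e(j-1,q+1)+C\log N\cdot e(j-1,q). \tag{10}$$

For $(j,q)=(1,0)$, the summands have norms $|\mathbf b_i|^2$. Given $\omega_i$, the average $|\mathbf b_i|^2/N$ has mean at most $Ch$ and variance at most $1/N$. Since eventually $n\le h^{-d}$,

$$\mathbb E\max_i|\mathbf b_i|^2/N\le Ch+\sqrt{n/N}\le C'h.$$

So (10) also holds in this case if we set $e(0,0)=h$. Iterating gives

$$e(r,0)\le Ch(\log N)^r+C\sum_{q=1}^r(\log N)^{r-q}\,\big(nh^{1+d/k}\big)^q\,h^{d(1-q/k)}.$$

Every term containing a logarithm also contains a positive power of $h$. The term with $q=r=k$ tends to zero by hypothesis. ■

## 3.4 The Volume of the Confidence Region

**Theorem 3.4.1.** *Fix $d\ge3$ and $k\ge2$, and suppose $n\delta_n^{1+d/k}\to0$. For every sequence of regions of order $k$ and level $1-\alpha$, there are sources of the form (5), all in $\mathcal F(\delta_n)$, such that for every $\mathbf A$,*

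$$\liminf_{n\to\infty}\mathbb E\operatorname{vol}(\mathcal R_n)\ge1-\alpha.$$

*Proof.* Take $h=\delta_n/c_1$. Let $\pi(\theta)$ be the probability that $n$ independent copies of $\mathbf V\mathbf X$ are accepted. Let $\pi_0\ge1-\alpha$ be the acceptance probability under $\gamma^{\otimes n}$.

Given the cells and the appended point, $\mathcal M$ is fixed and each summand in (3) depends on at most $k$ signs. The left side of (3) is therefore a polynomial of degree at most $k$ in the signs, whose coefficients do not depend on $\theta$. By Lemmas 3.2.1 and 3.3.1, its truth values under $\sigma$ and $\sigma'$ agree with probability tending to one. The same holds simultaneously for a bounded number of inequalities.

The signs $\sigma$ produce a Gaussian sample, while Lemma 3.1.2 applies to $\sigma'$. Shuffling does not affect (3). Moreover, $nh^d\to0$, and almost every $\mathbf V$ has no zero entry. Dominated convergence gives $\mathbb E_\theta|\pi(\theta)-\pi_0|\to0$.

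Finally, $\mathbb E_\theta\pi(\theta)$ is the average over $a_1,\dots,a_d$ of the expected volume. Some choice of these locations attains at least that average. ■

# Chapter 4. A Smooth Replacement That Attains the Limit

In this chapter we show that Theorem 3.4.1 is sharp for $k=2$. We use characteristic functions and a mixture of Gaussian weights. With $\tau=n^{-2/(d+2)}$, define

$$\zeta_n=\int\big|\widehat P_n(\xi)-\widehat Q_n(\xi)\big|^2w_n(\xi)\,d\xi,\qquad w_n(\xi)=\int_\tau^1e^{-u^2|\xi|^2/2}\,u^{1/4}\,du. \tag{11}$$

Arrange the $\mathbf Z_i$ as the rows of an $n\times d$ array. The region $\mathcal R_n^*$ contains $\mathbf B$ when $\zeta_n$ does not exceed its $(1-\alpha)$-quantile under independent uniform permutations within the columns. It has order 2 and level $1-\alpha$ for every $n$, and it uses neither $\delta$ nor $\Lambda$.

## 4.1 The Population Distance

Let $P$ be the law of $\mathbf V\mathbf X$ and $Q$ the product of its marginals. Let $\zeta$ denote (11) with $P,Q$ in place of $P_n,Q_n$.

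**Lemma 4.1.1.** *Let the source laws $F_j$ belong to $\mathcal F(0)$, and let the orthogonal matrix $\mathbf V=(v_{li})$ have no zero entry. Then*

$$\max_j\|F_j-\Phi\|_\infty\le C_{\mathbf V}\max\big(\tau,\zeta^{4/9}\big).$$

The proof uses a Fourier metric contraction, as in Goudon, Junca and Toscani (2002), and a passage to higher frequencies, as in Klebanov and Yanushkyavichyus (1986).

*Proof.* Put $\varepsilon=\max(\zeta^{1/2},\tau^{9/8})$, which we may assume is small. Set $t_1=\varepsilon^{-1/36}$ and $T=\varepsilon^{-8/9}\le1/\tau$. With $\phi_j$ the characteristic function of $X_j$, define

$$\Delta(\xi)=(\widehat P-\widehat Q)(\mathbf V\xi)=\prod_j\phi_j(\xi_j)-\prod_{l,i}\phi_i\big(v_{li}(\mathbf V\xi)_l\big).$$

Restrict the integral defining $w_n$ to $[u_0,2u_0]$, where $u_0=\max\{\tau,1/(2+2|\xi|)\}$. This gives $w_n(\xi)\ge c(1+|\xi|)^{-5/4}$ for $|\xi|\le2/\tau$. Hence

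$$\int_{|\xi|\le2T}|\Delta(\xi)|^2(1+|\xi|)^{-5/4}d\xi\le C\varepsilon^2. \tag{12}$$

The exponential envelope bounds the derivatives of $\Delta$ of each order. By Appendix A.3, those of order at most three are bounded by $C\big(\varepsilon(1+|\xi|)^{5/8}\big)^{35/36}$ on $|\xi|\le T$. Since $P$ and $Q$ have the same mean and covariance, the derivatives of order at most two vanish at zero. Therefore

$$|\Delta(\xi)|\le\min\big(C\varepsilon^{35/36}|\xi|^3,\ \varepsilon^{2/5}\big),\qquad|\xi|\le T. \tag{13}$$

On the $j$th coordinate axis, the definition of $\Delta$ reads

$$\phi_j(t)=\prod_{l,i}\phi_i(c_{li}t)+\Delta(te_j),\qquad c_{li}=v_{li}v_{lj}. \tag{14}$$

Here $\sum c_{li}^2=1$ and $0<\kappa\le|c_{li}|\le\lambda<1$, with $\kappa,\lambda$ depending only on $\mathbf V$.

*Low frequencies.* The quantity $S=\max_j\sup_{0<|t|\le T}|\phi_j(t)-e^{-t^2/2}|/|t|^3$ is finite. Telescoping the product in (14) gives $S\le\lambda S+C\varepsilon^{35/36}$. Thus $S\le C\varepsilon^{35/36}$, and

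$$\int_0^{t_1}\frac{|\phi_j(t)-e^{-t^2/2}|}{t}\,dt\le C\varepsilon^{8/9}.$$

*High frequencies.* We claim that $|\phi_j(t)|\le\varepsilon^{1/4}$ for all $j$ and $\kappa t_1/2\le|t|\le T$. Up to $t_1$, this follows from the bound on $S$. If it holds up to $t'\ge t_1$, then (13) and (14) give $|\phi_j(t)|\le\varepsilon^{d^2/4}+\varepsilon^{2/5}\le\varepsilon^{1/4}$ for $t'<|t|\le\min(t'/\lambda,T)$. Induction proves the claim.

Now take $\xi=te_j+y$, with $t_1\le t\le T$, $y\perp e_j$ and $|y|\le1$. The claim applies to every factor of the second product in $\Delta(\xi)$. Also, $|\prod_{i\ne j}\phi_i(y_i)|\ge1-|y|^2/2\ge1/2$. Hence

$$|\phi_j(t)|\le2|\Delta(te_j+y)|+2\varepsilon^2.$$

Square, integrate over $y$ and $t$, and use (12). This gives $\int_{t_1}^T|\phi_j(t)|^2t^{-5/4}dt\le C\varepsilon^2$. By the Cauchy–Schwarz inequality,

$$\int_{t_1}^T\frac{|\phi_j(t)|}{t}\,dt\le C\varepsilon T^{1/8}=C\varepsilon^{8/9}.$$

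The corresponding Gaussian integral is smaller. Esseen's inequality with cutoff $T$ now gives $\|F_j-\Phi\|_\infty\le C\varepsilon^{8/9}$. ■

## 4.2 The Sample Distance

**Theorem 4.2.1.** *Fix $d\ge3$ and suppose $n\delta_n^{1+d/2}\to\infty$. Then $\mathbb E\operatorname{vol}(\mathcal R_n^*)\to0$, uniformly over $\mathbf A$ and over sources in $\mathcal F(\delta_n)$.*

We bound the permutation quantile through two moments, following Kim, Balakrishnan and Wasserman (2022).

*Proof.* Fix any sequence of sources and any $\mathbf V$ without zero entries. By dominated convergence, it suffices to show that $\mathbf V\mathbf A^{-1}$ is rejected with probability tending to one. Since $\delta_n/\tau\to\infty$, Lemma 4.1.1 gives $\zeta/\tau^{9/4}\to\infty$.

The Fourier transform of $w_n$ is

$$K(x)=(2\pi)^{d/2}\int_\tau^1u^{1/4-d}e^{-|x|^2/(2u^2)}du\ge0.$$

As $d\ge3$, Minkowski's inequality gives $\|K\|_2\le C\tau^{5/4-d/2}=Cn\tau^{9/4}$. Also, $1/n\le\tau^{9/4}$.

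For a block of indices $\mathbf i=(i_0,\dots,i_d)$, put $\mathbf Z_{\mathbf i}^*=(Z_{i_11},\dots,Z_{i_dd})$. Then $\zeta_n$ is the average, over all pairs of blocks, of

$$G_{\mathbf{ij}}=K(\mathbf Z_{i_0}-\mathbf Z_{j_0})-K(\mathbf Z_{i_0}-\mathbf Z^*_{\mathbf j})-K(\mathbf Z^*_{\mathbf i}-\mathbf Z_{j_0})+K(\mathbf Z^*_{\mathbf i}-\mathbf Z^*_{\mathbf j}).$$

Let $U_n$ be the average over those pairs whose $2d+2$ indices are distinct.

*Repeated indices.* The density of $\mathbf Z$ is at most $C\prod_le^{-|z_l|/(\Lambda\sqrt d)}$. Any $2d$ distinct entries of the array have a joint density with a product bound of this form, before or after permutation. So in each argument of $K$, the coordinates that are not identically zero have a bounded joint density.

If exactly $r$ coordinates vanish identically, the expectation of that term is at most $C\int_\tau^1u^{1/4-r}du$. This is $O(1)$ for $r=0$ and $O(\tau^{1-r})$ for $r\ge1$.

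Pairs with a repeated index form a fraction $O(1/n)$ of all pairs. In the first term of $G_{\mathbf{ij}}$, those with $i_0=j_0$ contribute exactly $K(0)/n$. In the other three terms, $r$ vanishing coordinates occur in a fraction $O(n^{-r})$. Since $n\tau\ge1$, both the original and the permuted array satisfy

$$\mathbb E\big|\zeta_n-K(0)/n-U_n\big|\le C/n. \tag{15}$$

For distinct indices, the density bound also gives $\mathbb EG_{\mathbf{ij}}^2\le C\|K\|_2^2$.

*The permuted array.* Consider two terms of $U_n$ that share at most one index. One block of the first term, say $\mathbf i$, is disjoint from the other three blocks. For each $l$, exchange the entries $(i_0,l)$ and $(i_l,l)$. This preserves the law of the permuted array, reverses the sign of the first term, and fixes the second. Their product therefore has mean zero.

The remaining products form a fraction $O(n^{-2})$, so $\mathbb EU_n^2\le C\tau^{9/2}$. By (15) and Markov's inequality, the permutation quantile is at most $K(0)/n+O_{\mathbb P}(\tau^{9/4})$.

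*The original array.* Here $\mathbb EU_n=\zeta$, and terms with no common index are independent. If two terms share one index, integrate out the two blocks that do not contain it. Each term becomes a difference of two values of $g=K*(P-Q)$. Since $w_n\le1$, Plancherel's theorem gives $\|g\|_2^2\le C\zeta$. Hence $\operatorname{Var}U_n\le C(\zeta/n+\tau^{9/2})$.

It follows that $\zeta_n=K(0)/n+\zeta(1+o_{\mathbb P}(1))$. This exceeds the quantile with probability tending to one. ■

## 4.3 Comparison with Other Regions

Basu's rank statistic (his equation (50)) extends to $d$ dimensions as $\hat\rho_w=\int D_n^2\,d\nu_n$. Here $w$ is a fixed positive continuous function on $[0,1]$. The measure $\nu_n$ is a product whose $l$th factor gives mass $\int_{i/n}^{(i+1)/n}w$ to the $i$th order statistic of coordinate $l$, for $1\le i<n$. The next result shows that (11) improves on it by a power of $n$.

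**Result 4.3.1.** *For the region obtained by comparing $\hat\rho_w$ with its null $(1-\alpha)$-quantile, the conclusion of Theorem 3.4.1 holds whenever $n\delta_n^{d+1}\to0$.*

*Proof.* Take $h=\delta_n/c_1$, and let $D$ be the population version of $D_n$. Apply Lemma 2.2.1(b) to orthant indicators, and use part (c) for the marginals. This shows that $n\int D^2d\gamma\to0$ in probability over $\theta$. Fix any sequence of values of $\theta$ along which this quantity tends to zero.

We have $\nu_n\le CQ_n$, and the law of every $\mathbf Z^*_{\mathbf i}$ is at most $C\gamma$. Thus $n\,\mathbb E\int D^2d\nu_n\to0$.

The law of $\mathbf Z$ tends to $\gamma$ in total variation. Its centered empirical distribution process therefore has the same weak limit in the uniform norm as under $\gamma$ (Sokol et al., 2014, Lemma A.3). Expanding the product of the marginals, $\sqrt n(D_n-D)$ converges to the same bounded continuous Gaussian process $\mathcal G$ as under $\gamma$. Also, $\nu_n$ converges weakly, in probability, to $\nu=\prod_lw(\Phi(y_l))\,d\Phi(y_l)$.

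Hence $n\hat\rho_w$ converges to its null limit $\int\mathcal G^2d\nu$. This is a nonzero weighted sum of independent chi-squares, so its law is continuous. The acceptance probability is therefore at least $1-\alpha-o(1)$. Averaging over $\theta$ completes the proof. ■

The sources of Chapter 2 do carry enough information at much smaller sample sizes.

**Result 4.3.2.** *There is a region of level $1-\alpha$ whose expected volume tends to zero for all sources of the form (5), provided $h\to0$ and $nh^2\to\infty$.*

*Proof.* Let $S_n$ and $S$ be the suprema of $|P_n-Q_n|$ and $|P-Q|$ over half-spaces. Replacing one marginal at a time gives $|S_n-S|\le(d+1)\sup|P_n-P|$. Half-spaces form a Vapnik–Chervonenkis class, so $\mathbb E|S_n-S|\le C_d/\sqrt n$ for every law.

Accepting when $S_n\le C_d/(\alpha\sqrt n)$ therefore has level $1-\alpha$. If $\mathbf V$ has no zero entry, use the half-spaces $\{(\mathbf V^\top z)_1\le t\}$. Lemma 2.2.1(c) gives $S\ge c_1h-dC_{\mathbf V}h^d$, so rejection has probability tending to one. ■

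# Chapter 5. Future Research

## 5.1 Limitations and Open Questions

Our results concern confidence regions, and they give no lower bound for the point estimator that minimizes (1). Volume is measured on the population whitening matrices, whereas Basu's implementation searches their sample counterparts. Theorem 4.2.1 controls volume only, and the corresponding threshold for diameter remains open.

We have proved sharpness only for $k=2$. The dimension and the number of inequalities are held fixed throughout.

## 5.2 Conclusion

For fixed $d\ge3$ and sources in $\mathcal F(\delta)$, the rank-based region with a fixed weight needs at least of order $\delta^{-(d+1)}$ observations before its volume becomes small. A smooth replacement and a multiscale weight reduce this to $\delta^{-(d/2+1)}$. No other replacement, weight, or calibration based on the marginals reduces it further. To reach $\delta^{-2}$ with inequalities of the form (3), the summands must involve at least $d$ observations at a time.

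# Appendix A. Supplemental Results

## A.1 Polynomials in Fair Signs

Let $p=\sum c_S\sigma^S$ have degree at most $k$. The influence of variable $i$ is $\operatorname{Inf}_i(p)=\sum_{S\ni i}c_S^2$. Bonami's inequality states that $\mathbb Ep^4\le9^k(\mathbb Ep^2)^2$ (O'Donnell, 2014, Chapter 9).

If all influences are at most $\iota\operatorname{Var}p$, replacing the signs by independent standard Gaussian variables changes the distribution function of $p$ by at most $C_k\iota^{1/(8k)}$ (Mossel, O'Donnell and Oleszkiewicz, 2010, Theorem 2.1). With Gaussian inputs, $\mathbb P(|p|\le t\|p\|_2)\le C_kt^{1/k}$ (Carbery and Wright, 2001).

Consequently, if $\mathbb Ep^2=1$ and all influences are at most $\iota$, then

$$\mathbb P(|p(\sigma)|\le t)\le C_k\big(t^{1/k}+\iota^{1/(16k)}\big),\qquad0<t\le1/4. \tag{16}$$

When $\operatorname{Var}p\ge\sqrt\iota$, this follows from the two results just quoted. Otherwise it follows from Chebyshev's inequality.

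## A.2 Positive Semidefinite Matrices

For independent positive semidefinite $N\times N$ random matrices, $N\ge2$, Tropp (2016) gives

$$\mathbb E\Big\|\sum_i\mathbf T_i\Big\|\le2\Big\|\sum_i\mathbb E\mathbf T_i\Big\|+C\log N\cdot\mathbb E\max_i\|\mathbf T_i\|.$$

By Schur's theorem, if $\mathbf M$ and $\mathbf M'$ are positive semidefinite, then so is $\mathbf M\odot\mathbf M'$, and its norm is at most $\max_sM_{ss}\,\|\mathbf M'\|$.

## A.3 Interpolation and Smoothing

By the Gagliardo–Nirenberg inequality, there is $M=M(d)$ such that, on every unit ball in $\mathbb R^d$,

$$\|g\|_{C^3}\le C\|g\|_{L^2}^{35/36}\|g\|_{C^M}^{1/36}.$$

Esseen's inequality states that a distribution function $F$ with characteristic function $\phi$ satisfies, for every $T>0$,

$$\|F-\Phi\|_\infty\le C\int_0^T\frac{|\phi(t)-e^{-t^2/2}|}{t}\,dt+\frac CT.$$

# Bibliography

Auddy, A., & Yuan, M. (2023). Large dimensional independent component analysis: Statistical optimality and computational tractability. arXiv:2303.18156.

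Bai, Z., & Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields, 131*, 528–552.

Basu, D. (2025). *A distance-based approach to independent component analysis*. Ph.D. thesis, Concordia University.

Blum, J. R., Kiefer, J., & Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. *Annals of Mathematical Statistics, 32*, 485–498.

Brennan, M., Bresler, G., Hopkins, S., Li, J., & Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *Conference on Learning Theory*.

Candès, E. J. (1999). Harmonic analysis of neural networks. *Applied and Computational Harmonic Analysis, 6*, 197–218.

Carbery, A., & Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters, 8*, 233–248.

Diakonikolas, I., Kane, D. M., Liu, S., & Pittas, T. (2025). PTF testing lower bounds for non-Gaussian component analysis. *Symposium on Foundations of Computer Science*.

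Diakonikolas, I., Kane, D. M., & Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Symposium on Foundations of Computer Science*.

Diakonikolas, I., Servedio, R. A., Tan, L.-Y., & Wan, A. (2014). A regularity lemma and low-weight approximators for low-degree polynomial threshold functions. *Theory of Computing, 10*, 27–53.

Drautzburg, T., & Wright, J. H. (2023). Refining set-identification in VARs through independence. *Journal of Econometrics, 235*, 1827–1847.

Eriksson, J., & Koivunen, V. (2003). Characteristic-function-based independent component analysis. *Signal Processing, 83*, 2195–2208.

Goudon, T., Junca, S., & Toscani, G. (2002). Fourier-based distances and Berry–Esseen like inequalities for smooth densities. *Monatshefte für Mathematik, 135*, 115–136.

Han, Y., & Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

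Kim, I., Balakrishnan, S., & Wasserman, L. (2022). Minimax optimality of permutation tests. *Annals of Statistics, 50*, 225–251.

Klebanov, L. B., & Yanushkyavichyus, R. V. (1986). Estimation of stability in S. N. Bernshtein's theorem. *Theory of Probability and Its Applications, 30*, 383–386.

Li, T., & Yuan, M. (2024). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. *Journal of Machine Learning Research, 25*.

Mahvari, M., & Kramer, G. (2024). Stability of the Ghurye–Olkin characterization of vector Gaussian distributions. arXiv:2405.01707.

Mossel, E., O'Donnell, R., & Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics, 171*, 295–341.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pfister, N., Bühlmann, P., Schölkopf, B., & Peters, J. (2018). Kernel-based tests for joint independence. *Journal of the Royal Statistical Society B, 80*, 5–31.

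Sokol, A., Maathuis, M. H., & Falkeborg, B. (2014). Quantifying identifiability in independent component analysis. *Electronic Journal of Statistics, 8*, 1438–1459.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*. Birkhäuser.
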